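# How Large Is Infinite $\sigma$? Bandwidth Thresholds for Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

As the bandwidth $\sigma$ tends to infinity, suitably tuned Tikhonov regularization turns into fitting a polynomial of degree $p$. We determine how large $\sigma$ has to be, as a function of $p$. For the Gaussian kernel and data filling a compact set $\Omega\subset\mathbb R^d$, the threshold on the exponential scale is $\Theta(\Omega)^p$, where $\Theta$ is an invariant of the shape of $\Omega$. It equals $1$ on the line. For $d\ge2$ it equals $\sqrt2$ for a ball and $\sqrt d$ for a cube, and it is at least $\sqrt2$ for every symmetric convex body. For the uniform distribution on a ball we find the whole crossover for every smooth radial kernel: the distance to the polynomial fit is asymptotic to $\sigma_p/(\sigma+\sigma_p)$, with $\sigma_p$ explicit. No analytic radial kernel avoids an exponential threshold there. The smallest possible base is $4/\pi$, and the inverse multiquadrics attain it.

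**Keywords:** Tikhonov regularization, flat limit, Gaussian kernel, extremal function, orthogonal polynomials

## 1. Introduction

A kernel machine fits labels $\hat y_1,\dots,\hat y_n$ at points $x_1,\dots,x_n\in\mathbb R^d$ by solving
$$\inf_{f\in\mathcal H}\Big\{\lambda\|f\|_{\mathcal H}^2+\frac1n\sum_{i=1}^n v(f(x_i),\hat y_i)\Big\},\tag{1}$$
where $v$ is a convex loss and $\mathcal H$ is the reproducing kernel Hilbert space of $\kappa_\sigma(x,x')=\kappa(x/\sigma,x'/\sigma)$. Lippert and Rifkin (2006) found the limits of (1) as $\sigma\to\infty$. For instance, if $p$ is an integer and $\lambda$ is proportional to $\sigma^{-2p-1}$, the limiting problem is to minimize the loss over polynomials of degree $p$. This limit has the same form in every dimension and for all the kernels they call valid.

We ask when the limit sets in. How large must $\sigma$ be before some $\lambda$ makes the machine behave like a polynomial fit of degree $p$?

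One might expect it to be enough that the kernel is nearly constant across the data, since each extra degree then multiplies the penalty by about $\sigma^2$. For $d\ge2$ this overlooks the fact that polynomials of the *same* degree, and of the same size on the data, can have penalties that differ exponentially in $p$. On a disc, for example, the Gaussian machine learns $\operatorname{Re}(x_1+ix_2)^{p+1}$ before it has learned all polynomials of degree $p$, even at bandwidths nearly as large as $2^{p/2}$.

We measure the distance to the polynomial fit by a number $\delta_p(\sigma)\in[0,1]$, in which $\lambda$ is chosen optimally, and prove three results.

- For the Gaussian kernel and data filling $\Omega$, we have $\delta_p(s^p)^{1/p}\to\min\{1,\Theta(\Omega)/s\}$ for every $s>1$ (Theorem 8).
- For a smooth radial kernel on a ball, $\delta_p(\sigma)\approx\sigma_p/(\sigma+\sigma_p)$, with a non-asymptotic error bound (Theorem 10).
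- Every analytic radial kernel has $\limsup\sigma_p^{1/p}\ge4/\pi$, and this is sharp (Corollary 15).

Two ideas drive the proofs. First, the residual regularizer of Lippert and Rifkin for the Gaussian is essentially a maximum over the *complex* unit sphere, while the data lie in a *real* set. Siciak's extremal function measures the mismatch. Second, on a ball the threshold reduces to the ratio between a moment of the kernel's spectrum and the norm of an orthogonal polynomial. The search for the best kernel then becomes an extremal problem on the line.

## 2. Notation

Here we fix conventions. Function spaces are complexified, which does not change operator norms.

### 2.1 Data Sets and Regularization

The inputs are described by a compactly supported probability measure $\mu$. A data set corresponds to $\mu=\frac1n\sum_i\delta_{x_i}$. Unmarked norms and inner products are those of $L^2(\mu)$.

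Let $\iota:\mathcal H\to L^2(\mu)$ send a function to its values, and put
$$T=\iota\iota^*,\qquad S=T(T+\lambda)^{-1}.$$
For a data set, $T$ is the kernel matrix divided by $n$, and $S$ maps labels to the fitted values of regularized least squares.

### 2.2 Polynomials

We write $\mathcal P_p$ for the polynomials of degree at most $p$, and $\Pi_p$ for the orthogonal projection onto them in $L^2(\mu)$. The homogeneous part of degree $k$ of a power series $f$ is $f_k$. There are $N_k=\binom{k+d-1}{k}$ monomials of degree $k$.

The supremum norm on $\Omega$ is $\|\cdot\|_\Omega$, and $\operatorname{dist}_\Omega$ is the corresponding distance. For a homogeneous polynomial $H$, we let $|H|_*$ be the maximum of $|H|$ on the unit sphere of $\mathbb C^d$.

We write $a\lesssim b$ if $a\le e^{o(p)}b$ as $p\to\infty$, uniformly in the functions involved and in $\lambda$.

### 2.3 Kernels

A *smooth radial kernel* is one of the form
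$$\kappa(x,x')=\mathbb E\,e^{it\,\theta\cdot(x-x')}.$$
Here $\theta$ is uniform on the unit sphere of $\mathbb R^d$, and $t$ is an independent symmetric real variable whose law $\rho$ has infinite support and finite moments. Put
$$m_k=\mathbb E\,t^{2k},\qquad h_k=\min\{\mathbb E\,|P(t)|^2:P\text{ monic of degree }k\},\qquad a_k=\sqrt{h_k/h_{k-1}}.$$
The orthonormal polynomials of $\rho$ satisfy $t\pi_k=a_{k+1}\pi_{k+1}+a_k\pi_{k-1}$, with $a_0=0$.

We say that $\kappa$ is of *class $\alpha$*, for $\alpha>0$, if $m_k^{1/2k}=O(k^{1/\alpha})$. Class $1$ means that $\kappa$ is analytic. By Bochner's theorem, every positive definite radial kernel that is valid in the sense of Lippert and Rifkin is a multiple of a smooth radial kernel of class $1$. The Gaussian $e^{-|x-x'|^2/2}$ is of class $2$.

## 3. A Value-Based Distance to the Limit

In this section we define the quantity that we will estimate.

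**Definition 1** *The distance to the polynomial fit of degree $p$ is*
$$\delta_p(\sigma)=\inf_{\lambda>0}\|S-\Pi_p\|.$$

Since $0\le S\le I$, we have $\delta_p\le1$. Although $S$ comes from least squares, it controls every convex loss. Let $V(y)$ be the loss term of (1) as a function of the fitted values $y$. Then $y$ minimizes $V$ over $\mathcal P_p$ exactly when $y-\Pi_py=0$ and $\Pi_pw=0$ for some subgradient $-2w\in\partial V(y)$.

**Lemma 2** *For any data set and convex loss, the fitted values $y$ of (1) have a subgradient $-2w\in\partial V(y)$ with*
$$\|y-\Pi_py\|^2+\|\Pi_pw\|^2\le\|S-\Pi_p\|^2\,\|y+w\|^2 .$$
*For the square loss, equality holds for suitable labels.*

**Proof** Optimality gives $\lambda f=\iota^*w$ for some such $w$. Hence $\lambda y=Tw$, that is, $y=S(y+w)$. It follows that $(S-\Pi_p)(y+w)=(y-\Pi_py)-\Pi_pw$, and the two terms are orthogonal. For the square loss, $y+w=\hat y$ is arbitrary. ∎

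The operator inequalities that we use to estimate $\delta_p$ are collected in Appendix A.

## 4. Extremal Functions and Leading Coefficients

We need to know how the size of a polynomial on $\Omega$ relates to the size of its leading part. The material of this section is classical pluripotential theory, arranged for our purpose. Let $\Omega\subset\mathbb R^d$ be compact and contained in $\{|x|\le r\}$.

**Definition 3** *Siciak's extremal function is*
$$\Phi(z)=\sup\{|q(z)|^{1/k}:k\ge1,\ q\in\mathcal P_k,\ \|q\|_\Omega\le1\},\qquad z\in\mathbb C^d.$$
*The set $\Omega$ is regular if $\Phi$ is finite and continuous. In that case we put*
$$\Phi_+=\limsup_{|z|\to\infty}\frac{\Phi(z)}{|z|},\qquad\Phi_-=\liminf_{|z|\to\infty}\frac{\Phi(z)}{|z|},\qquad\Theta(\Omega)=\frac{\Phi_+}{\Phi_-}.$$

Convex bodies are regular. Linear polynomials show that $\Phi_-\ge1/r$, and the maximum principle shows that $\Phi_+\le\max_{|z|=1}\Phi(z)$. We use two known theorems.

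- **(P1)** If $\Omega$ is regular, $t>1$, and $f$ is holomorphic on $\{\Phi<t\}$, then $\limsup_j\operatorname{dist}_\Omega(f,\mathcal P_j)^{1/j}\le1/t$ (Siciak, 1962; Levenberg, 2006, Section 5).
- **(P2)** If the extremal function of a compact subset of $\mathbb C^N$ is continuous at each point of that set, then it is continuous everywhere (Klimek, 1991, Section 5.1).

**Lemma 4** *Let $\Omega$ be regular and $\varepsilon>0$. There are constants $C$ and $\Lambda$ for which the following hold.*

*(a) If $q\in\mathcal P_j$ and $k\le j$, then $|q_k|_*\le(e^\varepsilon\Phi_+)^j\Lambda^{j-k}\|q\|_\Omega$.*

*(b) If $H$ is homogeneous of degree $k>j$, then $\operatorname{dist}_\Omega(H,\mathcal P_j)\le C(e^\varepsilon/\Phi_-)^j\Lambda^{k-j}|H|_*$.*

*(c) Some polynomial $Q$, of degree $\ell\ge1$, has $\|Q\|_\Omega\le1$ and $|Q_\ell|_*\ge(e^{-\varepsilon}\Phi_+)^\ell$.*

*(d) Some unit vector $u\in\mathbb C^d$ has $|q_j(u)|\le\Phi_-^j\|q\|_\Omega$ for all $j$ and all $q\in\mathcal P_j$.*

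**Proof** Both (a) and (b) stay true when $\Lambda$ increases, so we may choose $\Lambda$ separately for each.

(a) Take $\Lambda$ so that $\Phi\le e^\varepsilon\Phi_+\Lambda$ on $|z|=\Lambda$, and apply Cauchy's estimate on each complex line through $0$.

(b) For large $t$, the set $\{\Phi<t\}$ lies in the ball of radius $\Lambda=e^{\varepsilon/2}t/\Phi_-$. Consider the seminorms $f\mapsto(te^{-\varepsilon/2})^j\operatorname{dist}_\Omega(f,\mathcal P_j)$ on the Banach space of bounded holomorphic functions on $\{\Phi<t\}$. By (P1) they are pointwise bounded, so they are uniformly bounded. Apply this to $H$, whose norm is at most $\Lambda^k|H|_*$.

(c) Let $\tilde\Omega=\{(w,wx):|w|=1,\ x\in\Omega\}\subset\mathbb C^{d+1}$. Define $\Psi$ like the extremal function of $\tilde\Omega$, but using homogeneous polynomials only. Then
$$\Psi(w,z)=|w|\,\Phi(z/w)\quad(w\neq0),\qquad\Psi(0,z)=\sup\{|q_k(z)|^{1/k}:k\ge1,\ q\in\mathcal P_k,\ \|q\|_\Omega\le1\}.$$
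If a polynomial of degree $k$ is bounded by $1$ on $\tilde\Omega$, so are its homogeneous parts. It is therefore bounded everywhere by $(k+1)\max(1,\Psi)^k$. Applying this to its powers shows that the extremal function of $\tilde\Omega$ is $\max(1,\Psi)$.

This function is continuous where $w\ne0$, and hence everywhere by (P2). Since $\Psi$ is homogeneous and positive away from $0$, it is continuous too. Now $\Phi(z)/|z|=\Psi(1/|z|,z/|z|)$, so
$$\Phi_+=\max_{|u|=1}\Psi(0,u),\qquad\Phi_-=\min_{|u|=1}\Psi(0,u).\tag{2}$$
The first identity gives (c), and the second gives (d). ∎

The function $\log\Psi(0,\cdot)$ is known as the Robin function of $\Omega$. By (2), $\log\Theta$ is its oscillation on the unit sphere.

**Lemma 5** *If $d=1$, then $\Theta=1$. If $d\ge2$, then $\Theta=\sqrt2$ for a ball, $\Theta=\sqrt d$ for a cube, and $\Theta\ge\sqrt2$ for every convex body with $\Omega=-\Omega$.*

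**Proof** For $d=1$, $\Psi(0,u)$ depends only on $|u|$.

For a symmetric convex body with polar $\Omega^\circ$, Lundin's formula (see Burns et al., 2010, Section 3) reads
$$\Phi(z)=\max_{\xi\in\Omega^\circ}\Big|\xi\cdot z+\sqrt{(\xi\cdot z)^2-1}\Big|,$$
with the root chosen to maximize the modulus. Thus $\Psi(0,u)=2\max_{\xi\in\Omega^\circ}|\xi\cdot u|$, and $\Phi_+=2\max_{\Omega^\circ}|\xi|$. For $u=(1,i,0,\dots,0)/\sqrt2$ and real $\xi$ we have $|\xi\cdot u|\le|\xi|/\sqrt2$. Hence $\Theta\ge\sqrt2$.

For the unit ball, $\Psi(0,u)\ge2\max\{|\operatorname{Re}u|,|\operatorname{Im}u|\}\ge\sqrt2$, which gives equality. For $[-1,1]^d$, $\Psi(0,u)=2\max_a|u_a|$ ranges over $[2/\sqrt d,2]$. ∎

## 5. The Gaussian Threshold

We now prove our first main result. As $p$ grows, the data must be numerous enough to determine polynomials of degree about $p$.

**Definition 6** *A sequence $(\mu_p)$ of probability measures on $\Omega$ fills $\Omega$ if $\|q\|_\Omega\lesssim\|q\|_{L^2(\mu_p)}$ for $q\in\mathcal P_{2p}$.*

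This is a Bernstein–Markov condition. On a convex body, Markov's inequality states that $\|\nabla q\|_\Omega\le C_\Omega k^2\|q\|_\Omega$ for $q\in\mathcal P_k$ (Wilhelmsen, 1974). So the condition holds for any data sets of $e^{o(p)}$ points that come within $1/(8C_\Omega p^2)$ of every point of $\Omega$. In particular, $O(p^{2d})$ points suffice. It also holds for the uniform distribution.

The Gaussian kernel is $g(x)e^{x\cdot x'/\sigma^2}g(x')$, where $g(x)=e^{-|x|^2/2\sigma^2}$. The norm belonging to the middle factor is
$$\|f\|_\sigma^2=\sum_k\sigma^{2k}R_k(f_k),\qquad R_k\Big(\sum_{|I|=k}q_Ix^I\Big)=\sum_{|I|=k}I!\,|q_I|^2.$$
Here $R_k$ is the residual regularizer of Lippert and Rifkin (2006, Lemma 13). We have
$$k!\,|H|_*^2\le R_k(H)\le k!\,N_k\,|H|_*^2.\tag{3}$$
The left inequality is Cauchy–Schwarz. The right one holds because $R_k(H)/(k!N_k)$ is the mean of $|H|^2$ over the complex unit sphere.

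Fix a regular $\Omega$, a sequence $(\mu_p)$ that fills it, and $s>1$. Put
$$\sigma=s^p,\qquad A=\big(p!\,\sigma^{2p}\Phi_+^{2p}\big)^{-1},\qquad B=\big(p!\,\sigma^{2p+2}\Phi_-^{2p}\big)^{-1},$$
so that $\sqrt{B/A}=(\Theta/s)^p$. Informally, $1/A$ is the penalty on the most expensive polynomial of degree $p$, and $1/B$ is the penalty on the cheapest way of leaving $\mathcal P_p$.

**Lemma 7** *(i) For $j\in\{p-1,p\}$ and $q\in\mathcal P_j$, we have $\|q\|_\sigma\lesssim\sigma^{j-p}A^{-1/2}\|q\|$.*

*(ii) For $j\in\{p,p+1\}$, we have $\operatorname{dist}_\Omega(f,\mathcal P_j)\lesssim\sigma^{p-j}B^{1/2}\|f\|_\sigma$.*

*(iii) There are $q^\sharp\in\mathcal P_p$ with $\|q^\sharp\|\le1$ such that, for each fixed $c>0$, the inequality $\|f-q^\sharp\|\le e^{-cp}$ implies $\|f\|_\sigma\gtrsim A^{-1/2}$.*

*(iv) There are $f^\flat\in\mathcal P_{p+1}$ with $\|f^\flat\|\lesssim1$, $\|f^\flat-\Pi_pf^\flat\|\gtrsim1$ and $\|f^\flat\|_\sigma\lesssim B^{-1/2}$.*

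*If $\Omega=-\Omega$, we may take $q^\sharp$ and $f^\flat$ to have the parities of $p$ and $p+1$, respectively.*

**Proof** For each $\varepsilon$, the constant of Lemma 4 satisfies $\Lambda/\sigma\le1/2$ once $p$ is large.

(i) By (3) and Lemma 4(a),
$$\|q\|_\sigma\le\sqrt{p!N_p}\,(e^\varepsilon\Phi_+\sigma)^j\|q\|_\Omega\sum_{k\le j}(\Lambda/\sigma)^{j-k}.$$
Use Definition 6 and let $\varepsilon\to0$.

(ii) By (3), $|f_k|_*\le\sigma^{-k}\|f\|_\sigma/\sqrt{p!}$ for $k\ge p$. Sum Lemma 4(b) over $k>j$, and let $\varepsilon\to0$.

(iii) Let $q^\sharp$ maximize $|q_p|_*$ over $q\in\mathcal P_p$ with $\|q\|_\Omega\le1$. Take $Q$ from Lemma 4(c), and a unit vector $u$ at which $|Q_\ell|$ is largest. The product of $Q^{\lfloor p/\ell\rfloor}$ and fewer than $\ell$ factors $\bar u\cdot x/r$ is a competitor. Hence $|q^\sharp_p|_*\gtrsim\Phi_+^p$.

Let $\|f-q^\sharp\|\le e^{-cp}$. We may assume $\|f\|_\sigma\le A^{-1/2}$, so that $|f_k|_*\le\sigma^{p-k}\Phi_+^p$ for $k\ge p$. On $\Omega$, the terms of $f$ of degree above $p+m$ sum to at most $2(r\Phi_+)^p(r/\sigma)^{m+1}$. For a large fixed $m$, this is eventually below $e^{-cp}$.

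The Taylor polynomial of $f$ of degree $p+m$ is then within $2e^{-cp}$ of $q^\sharp$ in $L^2(\mu_p)$. Definition 6 and Lemma 4(a) give $|f_p-q_p^\sharp|_*\lesssim e^{-cp}\Phi_+^p$. Therefore $|f_p|_*\gtrsim\Phi_+^p$, and (3) gives $\|f\|_\sigma\gtrsim A^{-1/2}$.

(iv) Take $u$ from Lemma 4(d), and let $H(z)=\Phi_-\,\bar u\cdot z$. By Lemma 4(b), for a large $\ell$ there is $Q\in\mathcal P_\ell$ with $Q_\ell=H^\ell$ and $\|Q\|_\Omega\le e^{2\varepsilon\ell}$. Write $p+1=a\ell+b$ with $0\le b<\ell$, and put $f^\flat=Q^aH^b$. Then $\|f^\flat\|_\Omega=O(e^{2\varepsilon p})$.

Since $f^\flat_{p+1}(u)=\Phi_-^{p+1}$, Lemma 4(d) gives $\operatorname{dist}_\Omega(f^\flat,\mathcal P_p)\ge1$. Hence $\|f^\flat-\Pi_pf^\flat\|\gtrsim1$.

On a sphere of large fixed radius $\Lambda'$ we have $|Q|\le(e^\varepsilon\Phi_-\Lambda')^\ell$. Cauchy's estimate gives $|f_k^\flat|_*\le(e^\varepsilon\Phi_-)^{p+1}\Lambda'^{\,p+1-k}$, so $\|f^\flat\|_\sigma\lesssim e^{\varepsilon p}B^{-1/2}$ by (3). Now let $\varepsilon$ tend to $0$ slowly with $p$.

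Finally, let $\Omega=-\Omega$. Deleting the homogeneous parts of the wrong parity preserves the leading part and increases neither $\|\cdot\|_\Omega$ nor $\|\cdot\|_\sigma$. So (iii) and (iv) remain true. ∎

**Theorem 8** *Let $\Omega$ be regular, let $(\mu_p)$ fill $\Omega$, and let $\kappa$ be the Gaussian kernel. For every $s>1$,*
$$\lim_{p\to\infty}\delta_p(s^p)^{1/p}=\min\{1,\Theta(\Omega)/s\}.$$
*If $\Omega$ and each $\mu_p$ are invariant under $x\mapsto-x$, then moreover $\delta_p(s^p)\to1$ for $\sqrt{\Theta(\Omega)}<s<\Theta(\Omega)$.*

**Proof** By Lemma 18, removing the factors $g$ changes $\delta_p$ by $O(s^{-2p})$. Since $s^{-2}<\min\{1,\Theta/s\}$, we may work with the kernel $e^{x\cdot x'/\sigma^2}$.

*Upper bound.* We have $\langle Tu,u\rangle=\sup\{|\langle f,u\rangle|^2:\|f\|_\sigma\le1\}$. By (i) and (ii), $\langle Tu,u\rangle\gtrsim A$ for unit $u\in\mathcal P_p$, and $\langle Tu,u\rangle\lesssim B$ for unit $u\perp\mathcal P_p$. Lemma 16 gives $\delta_p\lesssim\sqrt{B/A}$. Also $\delta_p\le1$.

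*Lower bound.* Suppose that $c>0$ and that, along a subsequence, some $\lambda$ gives $\delta:=\|S-\Pi_p\|\le e^{-cp}$. Let $f$ be the regularized least squares solution for the labels $q^\sharp$. By Lemma 17(b), $\|f-q^\sharp\|\le\delta$ and $\lambda\|f\|_\sigma^2\le\delta$. So (iii) gives $\lambda\lesssim\delta A$.

Next, Lemma 17(c) and (iv) give $1\lesssim\sqrt{\lambda\delta/B}+\delta$. As $\delta$ is exponentially small, $B\lesssim\lambda\delta$. Combining the two bounds, $\delta^2\gtrsim B/A$. Thus $e^{-c}\ge\Theta/s$, which proves the first assertion.

*The symmetric case.* Here $T$ and $\Pi_p$ preserve parity, and $\sigma^{-1}\sqrt{B/A}=(\Theta/s^2)^p$ is exponentially small. Let $A_0$ be the minimum of $\langle Tq,q\rangle$ over unit $q\in\mathcal P_p$ with the parity of $p$. We claim that $A_0\lesssim A$.

If $A_0>A$, put $f=\iota^*(\Pi_pT\Pi_p)^{-1}q^\sharp$, with the inverse taken on $\mathcal P_p$. Then $\Pi_pf=q^\sharp$, $\|f\|_\sigma^2\le1/A_0$, and $f$ has the parity of $p$. By (ii),
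$$\|f-q^\sharp\|\le\operatorname{dist}_\Omega(f,\mathcal P_p)=\operatorname{dist}_\Omega(f,\mathcal P_{p+1})\lesssim\sigma^{-1}\sqrt{B/A}.$$
Now (iii) proves the claim. By Lemma 17(a),
$$1-\|S-\Pi_p\|\lesssim A/\lambda.$$

On the other hand, $\Pi_pf^\flat\in\mathcal P_{p-1}$ by parity. By (i) and (iv), the polynomial $u=f^\flat-\Pi_pf^\flat$ has $\|u\|\gtrsim1$ and
$$\|u\|_\sigma\lesssim B^{-1/2}+\sigma^{-1}A^{-1/2}\lesssim B^{-1/2}.$$
Lemma 17(b) gives $\langle(I-S)u,u\rangle\le\lambda\|u\|_\sigma^2$. Since $u\perp\mathcal P_p$,
$$1-\|S-\Pi_p\|\lesssim\lambda/B.$$
Whatever $\lambda$ is, one of $A/\lambda$ and $\lambda/B$ is at most $\sqrt{A/B}=(s/\Theta)^p$, which is exponentially small. ∎

## 6. The Exact Crossover on the Ball

In this section and the next, $d\ge2$, $\mu$ is uniform on the unit ball, and $\kappa$ is any smooth radial kernel.

We use two classical Fourier transforms. Define
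$$\psi_k(t)=\sqrt{\tfrac{2k+d}{d}}\;\Gamma(\tfrac d2+1)\Big(\frac2t\Big)^{d/2}J_{k+d/2}(t)=c_kt^k\chi_k(t),$$
where $\chi_k(0)=1$. By Poisson's integral, $\chi_k$ is the characteristic function of a symmetric law on $[-1,1]$. The constants satisfy
$$c_{k+1}/c_k=\big((2k+d)(2k+d+2)\big)^{-1/2}.$$

Let $Y$ run through a basis of spherical harmonics, orthonormal for the law of $\theta$. The Zernike polynomials $Z_{k,Y}$, of degrees $k=\deg Y,\deg Y+2,\dots$, form an orthonormal basis of $L^2(\mu)$. Those with $k\le p$ span $\mathcal P_p$. Let $U_k$ be the orthonormal (Gegenbauer) polynomials of the one-dimensional marginal $\mu_1$ of $\mu$. Then
$$\int Z_{k,Y}(x)e^{it\theta\cdot x}d\mu=i^kY(\theta)\psi_k(t),\qquad\int U_k(x)e^{itx}d\mu_1=i^k\sqrt{N_k}\,\psi_k(t)\tag{4}$$
(see Louis, 1984, and Watson, 1944, Section 11.5).

By the first formula, $T$ is block diagonal, with one block for each $Y$. Up to the signs of the basis vectors, this block is the restriction of the single matrix
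$$G_{kk'}=\mathbb E\,\psi_k(t/\sigma)\psi_{k'}(t/\sigma)$$
to the indices $\deg Y,\deg Y+2,\dots$. Note that $G_{kk'}=0$ when $k-k'$ is odd. Put
$$A_j=c_j^2h_j\sigma^{-2j},\qquad B_j=c_j^2m_j\sigma^{-2j},$$
$$\tau_p=\max\big\{a_1,\dots,a_{p+1},\sqrt{m_{p+2}/m_{p+1}}\big\},\qquad\varepsilon=(p+1)\tau_p/\sigma .$$

**Lemma 9** *Suppose $\varepsilon\le1/2$, and let $\gamma=1-2\varepsilon^2$.*

*(a) For every $j$, $\sum_{k\ge j}G_{kk}\le B_j$. Also $G_{p+1,p+1}\ge\gamma B_{p+1}$.*

*(b) For $j\le p$, the least eigenvalue of $(G_{kk'})_{k,k'\le j}$ lies between $\gamma A_j$ and $A_j/\gamma$.*

**Proof** Comparing coefficients of $t^k$ in (4) shows that the monic multiple of $U_k$ has norm $k!\sqrt{N_k}\,c_k$.

(a) Interpolate $x\mapsto e^{itx}$ at the zeros of $U_j$. The error is at most $|t|^j/j!$ times the modulus of the monic multiple of $U_j$. Bessel's inequality gives
$$\sum_{k\ge j}N_k\psi_k(t)^2\le N_jc_j^2t^{2j}.$$
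Since $N_k$ increases with $k$, the first claim follows. The second follows from $\chi_k(t)^2\ge1-t^2$.

(b) Let $\tilde G_{kk'}=\sqrt{N_kN_{k'}}\,G_{kk'}$ and $n\le p+1$. For $x,t\in\mathbb R^n$, put $D_t(x)=\det(e^{ix_at_b/\sigma})$. As $J$ runs over sets of $n$ indices, the functions $U_J(x)=\det(U_k(x_a))_{k\in J}/\sqrt{n!}$ are orthonormal in $L^2(\mu_1^n)$. Two applications of the integral Cauchy–Binet formula express the principal minors of $\tilde G$ as
$$\det\tilde G_J=\frac1{n!^2}\int|\langle D_t,U_J\rangle|^2\,d\rho^n(t).$$

Let $\Delta$ denote the Vandermonde determinant. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
$$D_t(x)=\frac{i^{n(n-1)/2}\Delta(x)\Delta(t)}{\prod_{k<n}k!\,\sigma^k}\,I(x,t),\qquad I(x,t)=\int\exp\Big(\frac i\sigma\sum_{a,b}x_at_b|W_{ab}|^2\Big)dW,$$
where $dW$ is Haar probability on the unitary group. For $x\in[-1,1]^n$,
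$$|I|\le1,\qquad\operatorname{Re}I\ge1-\frac{n}{2\sigma^2}\sum_bt_b^2.$$

We have $\int\Delta^2d\rho^n=n!\prod_{k<n}h_k$, and similarly for $\mu_1$. Bessel's inequality and $|I|\le1$ therefore give
$$\sum_{|J|=n}\det\tilde G_J\le\prod_{k<n}N_kA_k.\tag{5}$$

For $J=\{0,\dots,n-1\}$, the function $U_J$ is proportional to $\Delta$. So $\det\tilde G_J$ is the right side of (5) times $\mathbb E_t|\mathbb E_xI(x,t)|^2$, where $x$ and $t$ have laws proportional to $\Delta^2d\mu_1^n$ and $\Delta^2d\rho^n$. Under the latter law,
$$\mathbb E_t\sum_bt_b^2=\sum_{k<n}\int t^2\pi_k^2\,d\rho=\sum_{k<n}(a_k^2+a_{k+1}^2)\le2n\tau_p^2.$$
Using $|z|^2\ge2\operatorname{Re}z-1$, we get
$$\det\tilde G_{\{0,\dots,n-1\}}\ge\gamma\prod_{k<n}N_kA_k.\tag{6}$$

The trace of the inverse of $\tilde G_{\{0,\dots,j\}}$ is a sum of principal minors of order $j$, divided by the determinant. By (5) and (6), it is at most $1/(\gamma N_jA_j)$. Since $N_k\le N_j$ for $k\le j$, the least eigenvalue of $G_{\{0,\dots,j\}}$ is at least $\gamma A_j$. It is also at most $\det G_{\{0,\dots,j\}}/\det G_{\{0,\dots,j-1\}}$, which is at most $A_j/\gamma$. ∎

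**Theorem 10** *Let $d\ge2$ and $p\ge1$, let $\mu$ be uniform on the unit ball, and let $\kappa$ be a smooth radial kernel. Put*
$$\sigma_p=\sqrt{\frac{m_{p+1}}{(2p+d)(2p+d+2)\,h_p}}.$$
*If $\varepsilon=(p+1)\tau_p/\sigma\le1/2$, then*
$$(1-2\varepsilon^2)\frac{\sigma_p}{\sigma+\sigma_p}\le\delta_p(\sigma)\le(1+C\sqrt\varepsilon)\frac{\sigma_p}{\sigma+\sigma_p},$$
*where $C$ is an absolute constant.*

**Proof** Scale $T$ and $\lambda$ so that $A_p=1$. Then $B_{p+1}=r^2$, where $r=\sigma_p/\sigma$.

*Lower bound.* The blocks with $\deg Y=0$ and $\deg Y=1$ together contain all of $G$. By Lemma 9(b), some unit $q\in\mathcal P_p$ has $\langle Tq,q\rangle\le1/\gamma$. Lemma 17(a) gives
$$\|S-\Pi_p\|\ge\frac{\lambda}{1/\gamma+\lambda}.$$
Because $d\ge2$, there is a block with $\deg Y=p+1$. It is orthogonal to $\mathcal P_p$, and by Lemma 9(a) it has an eigenvalue of at least $\gamma r^2$. Hence
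$$\|S-\Pi_p\|\ge\frac{\gamma r^2}{\gamma r^2+\lambda}.$$
The larger of these two bounds is smallest at $\lambda=r$, where it equals $\gamma r/(1+\gamma r)\ge\gamma r/(1+r)$.

*Upper bound.* If $r>\varepsilon^{-1/2}$, then $\delta_p\le1\le(1+\sqrt\varepsilon)\,r/(1+r)$.

Otherwise take $\lambda=r$. The definition of $\tau_p$ gives $B_{p+2}\le\varepsilon^2r^2$ and $A_{p-1}\ge\varepsilon^{-2}$. Apply Lemma 16 separately to functions with the parity of $p$ and to those with the opposite parity. By Lemma 9, we may take $(A,B)=(\gamma,\varepsilon^2r^2)$ in the first case and $(A,B)=(\gamma\varepsilon^{-2},r^2)$ in the second. The result is
$$\|S-\Pi_p\|\le\frac r{1+r}\left(\max\Big\{\frac{1+\varepsilon^2r}{\gamma},\frac{\varepsilon^2(1+r)^2}{\gamma}\Big\}+\frac{\varepsilon(1+r)}{\sqrt\gamma}\right).$$
Since $\varepsilon(1+r)\le2\sqrt\varepsilon$, the factor in parentheses is at most $1+C\sqrt\varepsilon$. ∎

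Before scaling, the parameter used here is $\lambda=\sqrt{A_pB_{p+1}}$, a multiple of $\sigma^{-2p-1}$. The exponent used in the experiments of Lippert and Rifkin is thus asymptotically the best choice.

## 7. The Smallest Possible Threshold

The limit is the same for all kernels, but $\sigma_p$ is not. We now ask which kernel arrives first.

**Definition 11** *The base of $\kappa$ is*
$$\Theta_\kappa=\inf\Big\{s>1:\ \lim_{p\to\infty}\sup_{\sigma\ge s^p}\delta_p(\sigma)=0\Big\}\in[1,\infty].$$

**Corollary 12** *If $\kappa$ is of some class $\alpha>0$, then*
$$\Theta_\kappa=\limsup_p\sigma_p^{1/p}=\limsup_p(m_p/h_p)^{1/2p}.$$
*If $\sigma_p^{1/p}$ has a finite limit, then also $\delta_p(s^p)\to1$ for all $1<s<\Theta_\kappa$.*

**Proof** The moments are log-convex, so
$$m_1\le m_{k+1}/m_k\le(m_{2k}/m_k)^{1/k}=O(k^{4/\alpha}).\tag{7}$$
Hence the two upper limits agree. They are at least $1$, because $h_p\le m_p$.

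By the three-term recurrence, $m_{2p}$ is a sum over walks of length $4p$ on $\{0,1,\dots\}$ from $0$ to $0$, in which each step between $k-1$ and $k$ has weight $a_k$. For $k\le p+1$, one such walk climbs to $p$, returns, and makes $p$ extra round trips between $k-1$ and $k$. Thus $m_{2p}\ge h_pa_k^{2p}$. With (7), this gives
$$\tau_p=O\big(p^{2/\alpha}(1+\sigma_p)^{1/p}\big).$$

If $s>\limsup\sigma_p^{1/p}$, Theorem 10 therefore gives $\delta_p(\sigma)\to0$ uniformly for $\sigma\ge s^p$. If $1<s<\limsup\sigma_p^{1/p}$, then $\sigma=\sigma_p/p$ exceeds $s^p$ along a subsequence. On that subsequence $\varepsilon\to0$ and $\delta_p(\sigma)\to1$. Finally, if $\sigma_p^{1/p}$ has a finite limit, then $\tau_p$ grows at most polynomially, and Theorem 10 applies at $\sigma=s^p$ for every $s>1$. ∎

It remains to bound $h_p$ by moments, for a law $\rho$ that may be very irregular. Let $M$ be the piecewise linear function on $[0,\infty)$ with $M(k)=\log m_k$ at the integers. It is convex, and $M(0)=0$. Let $\mathbb E_\phi$ denote the average over $\phi\in[0,\pi]$.

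**Lemma 13** *Let $\kappa$ be of some class $\alpha>0$. Let $\eta=\eta(\phi)\ge0$ be bounded and measurable, vanish near $\pi/2$, and have mean $1$. Then*
$$\log h_p\le\mathbb E_\phi\big[M(p\eta)-2p\eta\log|2\cos\phi|\big]+O(\sqrt p\log p).$$

**Proof** We construct a small monic polynomial from Chebyshev polynomials $C_n$ on nested intervals.

Let $g(x)=\operatorname{arccosh}|x|$ for $|x|\ge1$, and $g(x)=0$ otherwise. Then $|C_n(x)|\le e^{ng(x)}$ and $g(x)=\mathbb E_\phi\log|2x-2\cos\phi|$. Inserting this formula and exchanging the two averages gives, for $|x|\ge1$,
$$\mathbb E_\phi\,g(x\cos\phi)=\log|x|+\mathbb E_\phi\,g(x^{-1}\cos\phi)=\log|x|.$$
Hence $\mathbb E_\phi\,g(x\cos\phi)=\log^+|x|$ for all real $x$.

Put $b(k)=e^{M'(k)/2}$, a nondecreasing step function, and $N=\lceil p\sup\eta\rceil$. Let $\nu$ be the image of the measure $dk\,d\phi/\pi$ on $\{0<k<p\eta(\phi)\}$ under $a=b(k)/|\cos\phi|$. It has mass $p$, and by (7) it is supported in $[\sqrt{m_1},p^{O(1)}]$. Moreover,
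$$2\int\log(a/2)\,d\nu=\mathbb E_\phi\big[M(p\eta)-2p\eta\log|2\cos\phi|\big]=:E,$$
$$2\int g(t/a)\,d\nu\le2\int_0^N\log^+\frac{|t|}{b(k)}\,dk=\max_{0\le j\le N}\log\frac{t^{2j}}{m_j}.$$

Cut $\nu$, from left to right and splitting atoms if necessary, into at most $\lceil\sqrt p\rceil$ pieces with positive integer masses $n_j\le\lceil\sqrt p\rceil$. Let $r_j$ be the right endpoint of the $j$th piece. The polynomial
$$P(t)=\prod_j2(r_j/2)^{n_j}C_{n_j}(t/r_j)$$
is monic of degree $p$.

Since $g(t/a)$ decreases in $a$, we have $\sum_jn_jg(t/r_j)\le\int g(t/a)\,d\nu$. A telescoping sum shows that $\sum_jn_j\log r_j\le\int\log a\,d\nu+O(\sqrt p\log p)$. Therefore
$$P(t)^2\le e^{E+O(\sqrt p\log p)}\sum_{j=0}^N\frac{t^{2j}}{m_j}.$$
The last sum has expectation $N+1=O(p)$. ∎

**Theorem 14** *Let*
$$L_\alpha=\big(\mathbb E_\phi|2\cos\phi|^\alpha\big)^{1/\alpha}.$$
*Every smooth radial kernel of class $\alpha$ has $\Theta_\kappa\ge L_\alpha$. If $\rho$ has a density $w$ such that $\log w$ is locally integrable and $\log w(t)\sim-c|t|^\alpha$ at infinity, with $c>0$, then $\sigma_p^{1/p}\to L_\alpha$.*

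**Proof** Fix a small $\beta>0$. Let $\eta=|2\cos\phi|^\alpha/L^\alpha$ where $|\cos\phi|\ge\beta$, and $\eta=0$ elsewhere, with $L$ chosen so that $\eta$ has mean $1$. Then $L\to L_\alpha$ as $\beta\to0$. The averages below are over the set $\{\eta>0\}$, on which $\log\eta$ is bounded.

Define
$$F(u)=\frac{M(e^u)}{2e^u}-\frac u\alpha.$$
The function $M(k)/k$ is nondecreasing. So on $[0,\infty)$, $F$ is bounded above, by the class assumption, and $F(u)\ge-u/\alpha-O(1)$. Substituting $\log|2\cos\phi|=\log L+\alpha^{-1}\log\eta$ into Lemma 13 gives, with $u=\log p$,
$$\frac1{2p}\log\frac{m_p}{h_p}\ge\log L+F(u)-\mathbb E_\phi\big[\eta F(u+\log\eta)\big]-o(1).\tag{8}$$

Suppose that $\Theta_\kappa<L$. By (7), the derivative of $F(\log k)$ in $k$ is $O(k^{-1}\log k)$, so rounding $e^u$ to an integer changes the right side of (8) by $o(1)$. By Corollary 12, there are then $c_0,u_0>0$ such that
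$$\mathbb E_\phi\big[\eta F(u+\log\eta)\big]-F(u)\ge c_0\qquad\text{for all real }u\ge u_0.$$
Multiply by $ze^{-zu}$, with $z>0$ small, and integrate over $u\ge u_0$. Shifting the variable in the first term gives
$$c_0e^{-zu_0}\le\big(\mathbb E_\phi\eta^{1+z}-1\big)\int_{u_0}^\infty ze^{-zu}F(u)\,du+O(z).$$
The integral is bounded above, uniformly in $z$. Its coefficient is nonnegative by Jensen's inequality, and tends to $0$ with $z$. This forces $c_0\le0$, a contradiction. Letting $\beta\to0$ proves that $\Theta_\kappa\ge L_\alpha$.

For the second assertion we may take $c=1$, since rescaling $t$ does not change $m_p/h_p$. Laplace's method gives $m_k^{1/2k}\sim(2k/e\alpha)^{1/\alpha}$. So $\kappa$ is of class $\alpha$, $F$ converges at infinity, and (8) yields $\liminf(m_p/h_p)^{1/2p}\ge L_\alpha$.

For the reverse bound we use Szegő's argument. If $P$ is monic of degree $p$, then $\mathbb E_\phi\log|P(a\cos\phi)|\ge p\log(a/2)$. Restrict $\int|P|^2w\,dt$ to $[-a,a]$, substitute $t=a\cos\phi$, and apply Jensen's inequality to get
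$$h_p\ge\frac{\pi a}2\Big(\frac a2\Big)^{2p}\exp\mathbb E_\phi\log w(a\cos\phi).$$
As $a\to\infty$, the last average is $-(1+o(1))(aL_\alpha/2)^\alpha$. Choosing $(aL_\alpha/2)^\alpha=2p/\alpha$ gives $h_p\gtrsim L_\alpha^{-2p}m_p$. ∎

**Corollary 15** *On a ball of any dimension $d\ge2$, every analytic smooth radial kernel has base at least $4/\pi$. Every inverse multiquadric $(1+|x-x'|^2)^{-\beta}$, $\beta>0$, has base exactly $4/\pi$. The Gaussian has base $\sqrt2$, the least possible in class $2$. Every band-limited smooth radial kernel has base at least $2$.*

**Proof** We have $L_1=4/\pi$, $L_2=\sqrt2$, and $L_\alpha\to2$ as $\alpha\to\infty$. For the inverse multiquadric, $w(t)\propto|t|^{\beta+d/2-1}K_{\beta-d/2}(|t|)$, where $K$ is the modified Bessel function. Thus $\log w(t)\sim-|t|$. For the Gaussian, $w(t)\propto|t|^{d-1}e^{-t^2/2}$. A band-limited kernel is of class $\alpha$ for every $\alpha$. ∎

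## 8. Prior Work

We can now place these results in the literature.

Keerthi and Lin (2003) found the linear limit of Gaussian support vector machines. Lippert and Rifkin (2006) treated all degrees and convex losses, and computed the form $R_k$ on which Section 5 is built. For interpolation, the flat limit goes back to Driscoll and Fornberg (2002) and Schaback (2005).

Wathen and Zhu (2015) and Barthelmé and Usevich (2021) showed that the eigenvalues of a smooth kernel matrix split into groups of order $\sigma^{-2k}$. The latter found the leading constants from sums of principal minors, a device that we borrow in Lemma 9. Diab and Batenkov (2024) treated arbitrary point configurations. Barthelmé et al. (2023) derived the limits of Gaussian process regression, and observed empirically that they can be accurate at moderate bandwidths. All of these works fix the data and the degree before sending $\sigma$ to infinity.

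Alvarez (2026) gives a quantitative bandwidth criterion for degree one, in the setting of kernel PCA. Wortsman and Loureiro (2025) describe the closing of gaps between degrees in a different regime, with bounded degree, growing dimension and anisotropic data. We know of no earlier determination of the threshold as a function of the degree, or of the best kernel for it.

Lemma 4 is standard in substance; see Bloom et al. (2003) for the Robin function. The anisotropy of total degree on the cube, also with a factor $\sqrt d$, was pointed out by Trefethen (2017). The reduction to radial blocks in Section 6 is that of Slepian (1964).

The asymptotics of $h_p^{1/p}$ for the weights $e^{-|t|^\alpha}$ are due to Rakhmanov (1984) and Mhaskar and Saff (1984), and the equality case of Theorem 14 recovers them. The nested Chebyshev factors in Lemma 13 were suggested by the representation of weighted equilibrium measures in Buyarov and Rakhmanov (1999). What Theorem 14 adds is that these weights are extremal among all symmetric laws obeying the same upper bound on moment growth.

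## 9. A Worked Example

Take the Gaussian kernel on the unit disc. Then $t^2/2$ is a standard exponential variable, and the Laguerre polynomials give
$$m_k=2^kk!,\qquad h_p=2^p\lfloor p/2\rfloor!\,\lceil p/2\rceil!,\qquad\tau_p=\sqrt{2p+4}.$$
So Theorem 10 is accurate as soon as $\sigma\gg p^{3/2}$, and
$$\sigma_p^2=\frac1{2(p+2)}\binom p{\lfloor p/2\rfloor}.$$

| $p$ | 5 | 10 | 20 | 30 | 40 |
|---|---|---|---|---|---|
| $\sigma_p$ | 0.85 | 3.2 | 65 | 1,557 | 40,510 |

To leading order, agreement with the polynomial fit to one percent requires $\sigma=99\sigma_p$. At degree $20$, this is about $6{,}400$ times the radius of the disc.

At degree $40$, take $\sigma=4{,}000$, so that all kernel values on the disc exceed $0.9999998$. The lower bound of Theorem 10 still gives $\delta_{40}(\sigma)>0.89$. No choice of $\lambda$ makes this machine resemble the fit of degree $40$.

## 10. Discussion

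A nearly constant kernel does not by itself make a kernel machine a polynomial fit of a given degree. The factor $\sigma^2$ between consecutive degrees must also exceed the spread of penalties within one degree. That spread is subexponential on the line and exponential on symmetric convex bodies of higher dimension. One-dimensional experiments therefore give an optimistic picture of how soon the limit is reached.

On the ball, the exponential threshold is forced by analyticity. Since $L_\alpha\to1$ as $\alpha\to0$, Theorem 14 also provides smooth, non-analytic radial kernels whose base is arbitrarily close to $1$.

Our results have limits. Below the threshold, Theorem 8 shows in general only that $\delta_p$ is not exponentially small. Complete failure, $\delta_p\to1$, is proved for symmetric data when $\sqrt\Theta<s<\Theta$, and for the uniform ball throughout $1<s<\Theta$. Theorem 8 covers finite data sets, whereas Sections 6 and 7 concern the uniform distribution itself. We have not determined the best radial kernel for other domains.

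## Appendix A

This appendix contains the operator inequalities used above. Throughout, $T\ge0$ is bounded, $S=T(T+\lambda)^{-1}$, and $\Pi$ is an orthogonal projection.

**Lemma 16** *Suppose $\langle Tu,u\rangle\ge A\|u\|^2$ on the range of $\Pi$, and $\langle Tu,u\rangle\le B\|u\|^2$ on its null space, with $A,B>0$. Then*
$$\|S-\Pi\|\le\max\Big\{\frac{B+\lambda}{A+B+\lambda},\frac B{B+\lambda}\Big\}+\sqrt{B/A}.$$
*For $\lambda=\sqrt{AB}$, the right side is at most $2\sqrt{B/A}$.*

**Proof** Index the range of $\Pi$ by $1$ and its null space by $2$. Positivity gives $T_{12}=T_{11}^{1/2}WT_{22}^{1/2}$ with $\|W\|\le1$, so
$$T_{12}(T_{22}+\lambda)^{-1}T_{21}\le\frac B{B+\lambda}T_{11}.$$
Block inversion in $I-S=\lambda(T+\lambda)^{-1}$ now gives
$$0\le(I-S)_{11}\le\frac{B+\lambda}{A+B+\lambda},\qquad0\le S_{22}\le\frac B{B+\lambda},$$
and $S_{12}=(T_{11}+\lambda)^{-1}T_{12}(I-S)_{22}$. The last operator has norm at most $\sqrt{B/A}$. Add the norms of the diagonal and off-diagonal parts of $S-\Pi$. ∎

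**Lemma 17** *Let $T=\iota\iota^*$ and $\delta=\|S-\Pi\|$.*

*(a) If $\|u\|=1$, then $\langle Su,u\rangle\le\langle Tu,u\rangle/(\langle Tu,u\rangle+\lambda)$.*

*(b) $\langle(I-S)u,u\rangle=\min_f\{\lambda\|f\|_{\mathcal H}^2+\|f-u\|^2\}$, and the minimizer has values $Su$.*

*(c) For $f\in\mathcal H$, $\|f-\Pi f\|\le\sqrt{\lambda\delta}\,\|f\|_{\mathcal H}+\delta\|f\|$.*

**Proof** Part (a) is Jensen's inequality for the spectral measure of $u$. For (b), substitute the minimizer $\iota^*(T+\lambda)^{-1}u$.

For (c), let $u$ be a unit vector with $\Pi u=0$, so that $\|Su\|\le\delta$. Then
$$\|\iota^*(I-S)u\|_{\mathcal H}^2=\lambda\langle S(I-S)u,u\rangle\le\lambda\delta.$$
Write $\langle f,u\rangle=\langle f,\iota^*(I-S)u\rangle_{\mathcal H}+\langle f,Su\rangle$, and take the supremum over $u$. ∎

**Lemma 18** *Let $0<g\le1$ be a function with $g^{-2}\le1+\eta$ on the support of $\mu$. Let $S'$ be obtained from $S$ by replacing $T$ with $gTg$. Then $\|S'-S\|\le2\eta$.*

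**Proof** Let $Z=g(I-S')g=\lambda(T+\lambda g^{-2})^{-1}$, which has norm at most $1$. The resolvent identity gives $\|Z-(I-S)\|\le\eta$. Also $\|Z-(I-S')\|\le2\sup(1-g)\le\eta$. ∎
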